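# One Separating Set Suffices: A Short Correctness Proof for Causal Structure Learning from Markov Blankets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Pellet and Elisseeff that their collider set search recovers all spouse links and V-structures of a faithful causal graph from its Markov blankets. For two nonadjacent spouses, we take the blanket of one and delete the other spouse, their common children, and the descendants of those children. We first show that the remaining set separates the pair, by naming a blocking node on each path. We then show, by one set inclusion, that the search covers this set. The argument uses only the definition of *d*-separation, and applies to the published algorithm under its original assumptions. The same lemma gives the total conditioning property. With the standard orientation rules, the correctness of the generic feature-selection algorithm and of its Gaussian instance, TC, follows.

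**Keywords:** causal structure learning, Markov blanket, moral graph, *d*-separation, feature selection

## 1. Introduction

This paper is about why Markov blankets, together with a few local tests, determine the structure of a causal graph. Observational data can reveal the adjacencies and V-structures of a causal directed acyclic graph (DAG). Constraint-based algorithms such as PC (Spirtes et al., 2001) find them by searching for sets that make pairs of variables conditionally independent. Markov blankets narrow this search, because they give the *moral graph*, whose only superfluous links join parents of a common child.

The Grow-Shrink algorithm (Margaritis and Thrun, 1999) removes such a link by searching the subsets of the blanket of one endpoint. The fact that some subset works is also used by Mokhtarian et al. (2020), and Xie et al. (2024) extend it to graphs with latent variables. Pellet and Elisseeff (2008) proposed a more economical procedure, the collider set search (CS), and used it to turn feature selection into structure learning. Their main result, Theorem 10, is that CS is correct. The difficulty is that CS tests only some subsets of the blanket, so the mere existence of a separating subset is not enough. Their proof, the only one we know of, reasons about what various iterations of the search do to various kinds of paths.

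We follow a single conditioning set instead. This set is not new: it is a special case of a separator that Richardson (1996, Lemma 2) constructed for graphs with feedback. The two devices we use to verify it are also familiar. One is that open paths stay among the ancestors of their endpoints and of the conditioning set, which underlies the moralization criterion of Lauritzen et al. (1990). The other is the inspection of the first two steps of a path, which is the usual way to show that a Markov blanket shields its node (Pearl, 1988; see Lee et al., 2026, for a recent use).

Our contribution is the observation that this set always lies in the search space of CS, together with a brief direct proof that it separates. In Section 2, we recall the setting and the algorithm. In Section 3, we state the separation lemma and the theorem, and compare the argument with earlier ones. Section 4 draws the consequences for feature selection, and Section 5 concludes. All proofs are in Appendix A.

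### 1.1 Notation

We identify the variables in a finite set $\mathbf V$ with the nodes of a DAG $\mathcal G$. Single nodes are written $X,Y,W$, and sets of nodes $\mathbf S,\mathbf Z$. A path has distinct nodes and may traverse arcs in either direction, unless it is called directed. Every node counts as its own descendant. "Adjacent" always refers to $\mathcal G$, and edges of the moral graph are called *links*.

## 2. Background

We fix the assumptions first, and then describe the procedure to be proved correct.

### 2.1 Causal Graphs

A *collider* of a path is an interior node at which both arcs of the path point inward. Two colliders are never consecutive, since the arc between them has only one head. A *V-structure* is a pattern $X\to W\leftarrow Y$ with $X$ and $Y$ nonadjacent.

**Definition 1 (*d*-separation)** *Let $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. An interior node of a path between $X$ and $Y$* blocks *the path if it is a non-collider in $\mathbf Z$, or a collider with no descendant in $\mathbf Z$. The set $\mathbf Z$* d-separates *$X$ and $Y$ if every path between them is blocked.*

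As in Pellet and Elisseeff (2008), the data are faithful and causally sufficient. This means that the causal graph $\mathcal G$ on $\mathbf V$ is a perfect map of the distribution: for all distinct $X,Y$ and all $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$,

$$(X\perp\!\!\!\perp Y\mid\mathbf Z)\iff \mathbf Z\text{ $d$-separates $X$ and $Y$}.\tag{1}$$

A statistical test is *consistent* if, for each fixed query, its probability of error tends to zero as the sample grows.

**Definition 2 (Markov blanket)** *The* Markov blanket $\mathbf{Mb}(X)$ *consists of the nodes other than $X$ that are adjacent to $X$ or share a child with $X$. The* moral graph $\mathcal M$ *links each node to the members of its blanket. A link between nonadjacent nodes is a* spouse link.

### 2.2 The Collider Set Search

Algorithm 1 restates CS, which is Algorithm 2 of Pellet and Elisseeff (2008), and keeps their line numbers. To **try** a set $\mathbf Z$ is to test $(X\perp\!\!\!\perp Y\mid\mathbf Z)$. If the test reports independence, the try succeeds: $\mathbf Z$ is saved as $\mathbf S_{XY}$ and control passes to line 23. Loop orders and ties are arbitrary.

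**Algorithm 1** The collider set search

```
        Input: Mb(X) for each node X
2       M ← the moral graph given by Mb
4       for each link X − Y such that T := Mb(X) ∩ Mb(Y) is nonempty
6           B ← the smaller of Mb(X) \ (T ∪ {Y}) and Mb(Y) \ (T ∪ {X})
7           for each S ⊊ T
8–12            try B ∪ S
13              D ← the nodes of B reachable from T \ S
                    by a path of M that avoids X and Y
14–21           for each S′ ⊊ D: try (B \ D) ∪ S′ ∪ S
23          if a try has succeeded for X − Y
24              mark X − Y
25–27           store the directive X → W ← Y for each W ∈ T \ S_XY
30      delete the marked links
31–35   apply each stored directive whose two links were not deleted
36      return the resulting graph
```

No link is deleted before line 30. The neighbor sets and triangle sets of the original listing therefore equal $\mathbf{Mb}(\cdot)$ and $\mathbf T$ throughout the search.

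For a given $\mathbf S$, the two kinds of try together range over the sets

$$(\mathbf B\setminus\mathbf R)\cup\mathbf S,\qquad \mathbf R\subseteq\mathbf D.\tag{2}$$

The first is the case $\mathbf R=\emptyset$, and the second is the case $\mathbf R=\mathbf D\setminus\mathbf S'$.

## 3. Correctness Based on a Single Separating Set

Our task is to exhibit, for every spouse link, one *d*-separating set of the form (2).

### 3.1 Choosing the Set

Conditioning on a descendant of a common child $C$ opens the path $X\to C\leftarrow Y$. Such nodes must be left out of any separating set.

**Definition 3 (Excluded set)** *The* excluded set $\mathbf K$ *of a pair $X,Y$ consists of all descendants of common children of $X$ and $Y$, including those children themselves.*

Every descendant of a node of $\mathbf K$ lies in $\mathbf K$. By acyclicity, neither $X$ nor $Y$ lies in $\mathbf K$. The next lemma says that nothing else needs to be left out.

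**Lemma 4** *Let $X,Y$ be distinct nonadjacent nodes with excluded set $\mathbf K$. They are d-separated by every set $\mathbf Z$ such that*

$$\mathbf{Mb}(X)\setminus(\mathbf K\cup\{Y\})\;\subseteq\;\mathbf Z\;\subseteq\;\mathbf V\setminus(\mathbf K\cup\{X,Y\}).$$

*(Proof in Appendix A.)*

### 3.2 Locating the Set in the Search

Suppose that line 6 takes $\mathbf B$ from the blanket of $X$. The smallest set in Lemma 4 is then $(\mathbf B\setminus\mathbf K)\cup(\mathbf T\setminus\mathbf K)$. It has the form (2) with $\mathbf S=\mathbf T\setminus\mathbf K$, provided that $\mathbf B\cap\mathbf K\subseteq\mathbf D$. Line 13 guarantees this inclusion, and we obtain Theorem 10 of Pellet and Elisseeff (2008).

**Theorem 5** *Assume (1), and give CS the true Markov blankets. If all tests are answered correctly, CS deletes exactly the spouse links and orients exactly the V-structures of $\mathcal G$. With consistent tests, this outcome has probability tending to one. (Proof in Appendix A.)*

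As an illustration, take the DAG with arcs

$$X\to U\to Y,\qquad U\leftarrow W\to Y,\qquad X\to C\leftarrow Y,\qquad X\to E\leftarrow C,\qquad F_1\leftarrow Y\to F_2.$$

For the spouse link $X-Y$, we have $\mathbf T=\{U,W,C\}$, $\mathbf B=\{E\}$ and $\mathbf K=\{C,E\}$. In the iteration $\mathbf S=\{U,W\}$, the first try fails because it includes $E$. But $E$ is reachable from $C$, so $\mathbf D=\{E\}$. The second try is $\{U,W\}$, the set of Lemma 4. It succeeds, and the only directive stored for this link is $X\to C\leftarrow Y$.

### 3.3 Discussion

The original proof starts from the existence of some separator. It argues that an iteration omits the colliders and their descendants, that an iteration blocks the open paths of length two, and that longer paths are blocked through either $\mathbf T$ or $\mathbf B$. It does not identify an iteration that meets all these demands at once, and the demands do interact. In the example, every separator contains $U$. This opens the collider on $X\to U\leftarrow W\to Y$, which forces $W$ into the separator as well. By fixing the set beforehand, we have no iterations to reconcile and need no prior existence result.

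Richardson's Lemma 2, with its parameter $\mathbf Q$ set to $\mathbf V$, gives the smallest set in Lemma 4. His statement also covers other parameters and cyclic graphs. Its proof ends in five cases and tracks ancestors of the endpoints and of the conditioning set. Here it is enough to ask whether a path meets $\mathbf K$, and each answer names a blocking node. Lemma 4 could also be deduced from the moralization criterion, but that would require the equivalence of this criterion with *d*-separation. Our proofs of Lemma 4 and Theorem 5 invoke no earlier result.

## 4. Consequences for Feature Selection

A variable $Y$ is *strongly relevant* to a target $X$ if the two are dependent given all other variables. The case $\mathbf K=\emptyset$ of Lemma 4 recovers the known description of these variables, which is Property 7 of Pellet and Elisseeff (2008).

**Property 6 (Total conditioning)** *Under (1), the variables strongly relevant to $X$ are exactly the members of $\mathbf{Mb}(X)$. (Proof in Appendix A.)*

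Their generic algorithm has three steps:

1. Run feature selection for every target, and link two variables when each selects the other.
2. Run CS on the resulting graph.
3. Orient a link $U-W$ as $U\to W$ whenever one of the following holds, until nothing changes:
   - $A\to U$ for some $A$ nonadjacent to $W$;
   - $U\to A\to W$ for some $A$;
   - $U-A\to W$ and $U-A'\to W$ for two nonadjacent nodes $A,A'$.

For Step 3 we rely, as they do, on the theorem of Meek (1995). Started from the adjacencies of a DAG with exactly its V-structures oriented, these rules return its *completed partially directed acyclic graph* (CPDAG). In that graph, a link is oriented precisely when all DAGs with the same adjacencies and V-structures agree on its direction.¹

The TC algorithm is the instance for multivariate Gaussian data with an invertible correlation matrix. In Step 1, it regresses each target on all other variables and selects the predictors whose coefficients test as nonzero. In Step 2, it tests for zero partial correlation. The last assertion below is Theorem 16 of Pellet and Elisseeff (2008).

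**Corollary 7** *Assume (1) and consistent tests. If feature selection returns exactly the strongly relevant variables with probability tending to one, then the generic algorithm returns the CPDAG of $\mathcal G$ with probability tending to one. In particular, TC does so for Gaussian data. (Proof in Appendix A.)*

¹ The listing of Pellet and Elisseeff leaves the nonadjacency in the first rule implicit, and allows longer directed paths in the second. Longer paths do not change the result, since the orientations they give are forced by acyclicity. They could only interfere with the third rule, by orienting one of its links, say $U-A$, early. If $U\to A$, the second rule gives $U\to W$. If $A\to U$, the first rule gives $U\to A'$, and the second then gives $U\to W$.

## 5. Conclusion

The collider set search is correct because of one conditioning set: the blanket of one spouse, without the other spouse and the descendants of their common children. This set separates the pair, and the reachability step keeps it in the search space. The proof uses nothing about $\mathbf D\subseteq\mathbf B$ except that it contains $\mathbf B\cap\mathbf K$ in the iteration $\mathbf S=\mathbf T\setminus\mathbf K$. Any smaller choice of $\mathbf D$ with this property is therefore correct as well, which may help in designing searches with fewer tests.

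## Appendix A.

**Lemma 4** *Let $X,Y$ be distinct nonadjacent nodes with excluded set $\mathbf K$. They are d-separated by every set $\mathbf Z$ such that*

$$\mathbf{Mb}(X)\setminus(\mathbf K\cup\{Y\})\;\subseteq\;\mathbf Z\;\subseteq\;\mathbf V\setminus(\mathbf K\cup\{X,Y\}).$$

**Proof** Let $\pi$ be a path from $X$ to $Y$.

If $\pi$ meets $\mathbf K$, let $W$ be the node of $\pi\cap\mathbf K$ that is last in a topological order of $\mathcal G$. It is interior, since $X,Y\notin\mathbf K$. An arc of $\pi$ pointing out of $W$ would lead to a later node of $\pi\cap\mathbf K$, so $W$ is a collider. Its descendants lie in $\mathbf K$, hence outside $\mathbf Z$. Thus $W$ blocks $\pi$.

If $\pi$ avoids $\mathbf K$, let $W$ be the first node after $X$ on $\pi$ that is not a collider. Colliders are never consecutive, so $\pi$ begins with an arc between $X$ and $W$ or with $X\to U\leftarrow W$. Hence $W\in\mathbf{Mb}(X)$. Also $W\ne Y$, because $X$ and $Y$ are nonadjacent and their common children lie in $\mathbf K$. Thus $W$ is an interior non-collider in $\mathbf Z$, and it blocks $\pi$. ∎

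**Theorem 5** *Assume (1), and give CS the true Markov blankets. If all tests are answered correctly, CS deletes exactly the spouse links and orients exactly the V-structures of $\mathcal G$. With consistent tests, this outcome has probability tending to one.*

**Proof** There are finitely many possible queries, so consistent tests answer all of them correctly with probability tending to one. Assume correct answers. By (1), a try succeeds exactly when its set *d*-separates $X$ and $Y$.

*Links.* A single arc cannot be blocked, so only spouse links can be marked. Let $X-Y$ be a spouse link with excluded set $\mathbf K$. The pair has a common child, and all its common children lie in $\mathbf T\cap\mathbf K$. Hence line 4 visits the link, and $\mathbf S=\mathbf T\setminus\mathbf K$ is a proper subset of $\mathbf T$. Name the endpoints so that line 6 gives $\mathbf B\cup\mathbf T=\mathbf{Mb}(X)\setminus\{Y\}$.

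Each node of $\mathbf K$ is reached from a common child by a directed path inside $\mathbf K$. This is a path of $\mathcal M$ that starts in $\mathbf T\setminus\mathbf S$ and avoids $X$ and $Y$. Therefore $\mathbf B\cap\mathbf K\subseteq\mathbf D$ for this $\mathbf S$. Taking $\mathbf R=\mathbf B\cap\mathbf K$ in (2), we see that CS either succeeds earlier or tries

$$(\mathbf B\setminus\mathbf K)\cup(\mathbf T\setminus\mathbf K)=\mathbf{Mb}(X)\setminus(\mathbf K\cup\{Y\}),$$

which succeeds by Lemma 4. So line 30 deletes exactly the spouse links.

*Orientations.* It follows that every applied directive, like every V-structure, consists of a spouse link $X-Y$ and a node $W$ adjacent to both $X$ and $Y$. For any such triple, $W\in\mathbf T$, so the directive $X\to W\leftarrow Y$ is applied exactly when $W\notin\mathbf S_{XY}$. Whichever separating set $\mathbf S_{XY}$ was found, the path $X,W,Y$ is blocked given it. By Definition 1, $W\notin\mathbf S_{XY}$ then holds exactly when $W$ is a collider of this path, that is, when the triple is a V-structure. ∎

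**Property 6 (Total conditioning)** *Under (1), the variables strongly relevant to $X$ are exactly the members of $\mathbf{Mb}(X)$.*

**Proof** Let $Y\ne X$ and $\mathbf Z=\mathbf V\setminus\{X,Y\}$. If $Y\in\mathbf{Mb}(X)$, the two nodes are joined by an arc or by a path $X\to C\leftarrow Y$, and neither is blocked given $\mathbf Z$. Otherwise they are nonadjacent with $\mathbf K=\emptyset$, and $\mathbf Z$ *d*-separates them by Lemma 4. Now apply (1). ∎

**Corollary 7** *Assume (1) and consistent tests. If feature selection returns exactly the strongly relevant variables with probability tending to one, then the generic algorithm returns the CPDAG of $\mathcal G$ with probability tending to one. In particular, TC does so for Gaussian data.*

**Proof** With probability tending to one, all of the finitely many selections and possible tests are correct. On this event, Step 1 returns $\mathcal M$ by Property 6. Step 2 returns the adjacencies and V-structures by Theorem 5, and Step 3 returns the CPDAG by Meek's theorem.

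For a nonsingular Gaussian distribution, the law of $X$ given all other variables is normal, with constant variance and with the linear regression as its mean. It depends on $Y$ exactly when the coefficient of $Y$ is nonzero. Consistent coefficient tests therefore select the strongly relevant variables with probability tending to one. Likewise, $(X,Y)$ given $\mathbf Z$ is bivariate normal, with the partial correlation as its correlation. A consistent test of zero partial correlation is therefore a consistent test of conditional independence. So TC satisfies the hypotheses. ∎
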